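# Gomory's Algorithm without Its Lexicographic Rules: Infinite Runs, and Undecidable Termination under the Largest-Fractional-Part Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finiteness of Gomory's fractional cutting plane algorithm, and of decomposition algorithms built on it, rests on two rules: reoptimize lexicographically, and cut from the first fractional row. We show that neither rule can simply be dropped. Our main result concerns the algorithm that adds one fractional cut per iteration, taken from the tableau row with the largest fractional part or from the most fractional row. Whether this algorithm terminates is undecidable, even for feasible integer programs of one fixed dimension whose relaxations lie in the unit cube. We also exhibit an infinite run in two variables, and a two-stage stochastic integer program on which the parametric Gomory cut algorithm of Gade, Küçükyavuz and Sen never stops if a standard dual simplex rule replaces the lexicographic one. Finally, we give a three-variable program on which Gomory mixed integer cuts never terminate, provided that the objective row is not a source and cut slacks are treated as continuous.

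**Keywords:** Gomory cuts, lexicographic dual simplex, finite convergence, undecidability, two-stage stochastic integer programs

## 1 Introduction

Gomory's fractional algorithm [7, 8] solves pure integer programs by reading cuts from simplex tableaus. Gade, Küçükyavuz and Sen [6] made these cuts parametric in a binary first-stage vector and obtained a finite L-shaped method for two-stage stochastic integer programs. Their proof, like Gomory's, depends on the lexicographic dual simplex method, whereas their reported computations use the regular one. Many textbook presentations also depart from the proof, by choosing the source row according to its fractional part. This paper examines what is left of finite convergence after such changes.

Consider the integer program

$$\max\{c^\top y : Ay\le b,\ y\in\mathbb Z^n_+\} \tag{1}$$

under the following assumptions.

(A1) The data are integral and arithmetic is exact.

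(A2) The linear relaxation is bounded and contains an integer point.

A *form* is an affine function of $y$ with integer coefficients. The objective, the variables and the slacks are all forms. If $u_1,\dots,u_n$ are the nonbasic variables of a basis, every form $h$ has a unique *row* $h+\sum_j\bar a_ju_j=\beta$. Write $\{\beta\}=\beta-\lfloor\beta\rfloor$. When $\beta\notin\mathbb Z$, the *fractional cut* from this row is

$$\sum_j\{\bar a_j\}u_j-\{\beta\}\;=\;\lfloor\beta\rfloor-h-\sum_j\lfloor\bar a_j\rfloor u_j\;\ge\;0. \tag{2}$$

The expression in (2) is again a form, and it is the slack of the cut. Adding an integer combination of nonbasic variables to $h$ changes neither $\beta$ nor the cut.

Gomory's algorithm solves the relaxation, stops if the solution is integral, and otherwise adds a cut (2) and repeats. It is finite under the following two rules.

(L1) Among the optimal solutions, take the lexicographically largest.

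(L2) Cut from the first fractional row, with the objective row listed first.

For $\tau\in(0,1]$, let $R_\tau$ be the rule that selects, among all fractional rows of the tableau, one whose value has fractional part closest to $\tau$. The objective row and all slack rows are eligible. Thus $R_1$ is the largest-fractional-part rule and $R_{1/2}$ is the most-fractional rule.

We address three questions.

1. Is the algorithm finite when (L2) is replaced by $R_\tau$? If not, can one recognize the instances on which it is?
2. Is the decomposition algorithm of [6] finite when it keeps its row rule but uses the regular dual simplex method?
3. Do Gomory mixed integer (GMI) cuts from the rows of the variables guarantee termination, perhaps when added in rounds?

All the answers are negative. For every $\tau\in(0,1]$, termination under $R_\tau$ is undecidable, with or without (L1) (Theorem 4). The decomposition algorithm can run forever when the most negative variable leaves the basis and ratio ties go to the largest pivot (Theorem 2). GMI cuts can fail for every choice of rows other than the objective row, when cut slacks are continuous (Theorem 3).

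Section 2 reviews earlier work. Section 3 constructs an infinite sequence of cuts in the plane. Section 4 answers Questions 2 and 3, and Section 5 proves the main theorem.

## 2 Literature

Gomory's finiteness proof appears in [8]. Nourie and Venta [12] bound the number of cuts under the lexicographic rules, and Jeroslow and Kortanek [10] show that small problems can require arbitrarily many iterations as their data grow. Gade et al. [6] and Zhang and Küçükyavuz [16] carry the lexicographic argument into decomposition algorithms. Zanette, Fischetti and Balas [15] observe computationally that the textbook algorithm stalls on instances where the lexicographic one progresses. A recent preprint [17] gives finite variants that allow any finite pivoting rule; its proof works through a fixed sequence of objectives. We know of no earlier proof that the fractional algorithm can run forever on a bounded pure integer program.

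Infinite runs are known for other cuts. Gomory and Hoffman [9] show that Dantzig's cut, which requires the nonbasic variables to sum to at least one, need not converge. Section 3 builds on that phenomenon: when the entries of a row lie in $(-1,0)$, the fractional cut closely resembles Dantzig's. Sen and Sherali [14] give nonconvergent disjunctive procedures, and Cook, Kannan and Schrijver [3] give a mixed integer program that finitely many split cuts cannot solve. Owen and Mehrotra [13] show that variable disjunctions may converge only in the limit. Section 4.2 combines their obstruction with a congruence argument.

The idea of making an optimization algorithm execute a computation has been used for the simplex method by Adler, Papadimitriou and Rubinstein [1], Disser and Skutella [4], and Fearnley and Savani [5]. A linear program has finitely many bases, and those results establish NP- or PSPACE-hardness. A cutting plane algorithm creates new constraints, and we use their coefficients as unbounded memory.

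## 3 An Infinite Sequence of Fractional Cuts

In this section we maximize $z$ in a plane with integer coordinates $(z,t)$. The optimal vertex will travel back and forth between two fixed constraints, which we call *walls*.

Let the walls $a_0,a_1$ be forms whose $t$-coefficients are $-3$ and $3$, respectively. Put $a_{n+2}=a_n$ and $s=a_0+a_1$, so that $s$ depends only on $z$. Let $\ell=1-kz$ for an integer $k\ge1$. Let $w_0$ be a form that can be written as

$$w_0=2\ell-\tfrac13(a_0+s)+\lambda(z^*-z),\qquad\lambda>0.$$

Define further forms by

$$v_n=w_n+a_n-\ell,\qquad w_{n+1}=w_n+v_n-\ell. \tag{3}$$

These definitions give

$$2w_n=w_{n+1}+2\ell-a_n,\qquad 2v_n=w_{n+1}+a_n, \tag{4}$$

and, by induction,

$$w_n=2\ell-\tfrac13(a_n+s)+2^n\lambda(z^*-z). \tag{5}$$

In particular, $w_n$ has $t$-coefficient $(-1)^n$, and the following forms depend only on $z$:

$$\begin{aligned}
F_{2n}&:=3w_n+a_n=6\ell-s+3\cdot2^n\lambda(z^*-z),\\
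F_{2n+1}&:=2w_n+v_n=F_{2n}-\ell.
\end{aligned}\tag{6}$$

We make one hypothesis on the data.

(H) $F_0$ has a zero $z_0>z^*$, and the inequalities $0<\ell<1$ and $\ell<s<2\ell$ hold on $[z^*,z_0]$.

**Lemma 1.** *Under (H), $F_j=D_j(z_j-z)$ with $D_j>3k$ for all $j\ge0$. The sequence $z_j$ decreases strictly to $z^*$.*

*Proof.* By (6) and (H), $F_j(z^*)>3\ell(z^*)>0$ for every $j$. We also have

$$F_{2n+1}=F_{2n}-\ell,\qquad F_{2n+2}=2F_{2n+1}-(4\ell-s).$$

Hence, if $F_j$ vanishes at $z_j\in(z^*,z_0]$, then $F_{j+1}(z_j)<0$, and $F_{j+1}$ has a zero $z_{j+1}\in(z^*,z_j)$.

Since $\ell(z_j)>0$, we have $\ell(z^*)>k(z_j-z^*)$. Therefore $D_j=F_j(z^*)/(z_j-z^*)>3k$. Finally, (6) gives $3\cdot2^n\lambda(z_{2n}-z^*)<6$, so $z_j\to z^*$. □

Put $B_{2n}=\{w_n,a_n\}$ and $B_{2n+1}=\{w_n,v_n\}$. The two forms in $B_j$ vanish at a unique point $q_j$, whose $z$-coordinate is $z_j$. Define lists of constraints by

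$$L_0=\{a_0,a_1,w_0\},\qquad L_{2n+1}=L_{2n}\cup\{v_n\},\qquad L_{2n+2}=L_{2n+1}\cup\{w_{n+1}\}.$$

**Lemma 2.** *Under (H), the following hold for every $j\ge0$.*

*(a) The point $q_j$ is the unique maximizer of $z$ subject to nonnegativity of the forms in $B_j$. All other forms in $L_j$ are positive at $q_j$.*

*(b) With $B_j$ nonbasic, the fractional cut from the row of $\ell$ is $v_n\ge0$ if $j=2n$, and $w_{n+1}\ge0$ if $j=2n+1$.*

*(c) If $j=2n+1$, the row of $a_n$ has the same value and gives the same cut as the row of $\ell$.*

*Proof.* (a) By (6) and Lemma 1, $z_j-z$ is a combination of the two forms in $B_j$ with positive coefficients. This proves the first claim. The walls take the values

$$(a_n,a_{n+1})=(0,s)\ \text{ at }q_{2n},\qquad (a_n,a_{n+1})=(\ell,s-\ell)\ \text{ at }q_{2n+1}. \tag{7}$$

At both points $w_n=0$ and both walls lie in $[0,2\ell)$. Downward induction in the first identity of (4) gives $w_m>0$ for $m<n$. The second identity then gives $v_m>0$ for $m<n-1$. It also gives $v_{n-1}>0$, because $a_{n-1}=a_{n+1}>0$.

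(b) The row of $\ell$ is $\ell-(k/D_j)F_j=\ell(z_j)$, with $F_j$ expanded as $3w_n+a_n$ or $2w_n+v_n$. Both entries lie in $(-1,0)$ by Lemma 1, and $0<\ell(z_j)<1$. By (2), the slack of the cut is the sum of the two nonbasic forms minus $\ell$. This is (3).

(c) By (3), $a_n=\ell+v_n-w_n$, and $v_n,w_n$ are nonbasic. □

Part (a) shows that the optimal basis is unique. It also shows that deleting cuts which are not tight at the current optimum has no effect on the sequence.

**Theorem 1.** *Consider*

$$\min\{y_1:\ 1\le y_1+3y_2\le2,\quad 7y_1+y_2\ge5,\quad y\in\mathbb Z^2_+\}. \tag{8}$$

*If every cut is taken from the row of $y_1$, the fractional algorithm never terminates. Every relaxation has a unique optimal basis, and $y_1$ always has a larger fractional part than $y_2$. The bounds converge to $6/7$, while the optimal value is $1$.*

*Proof.* Put $z=1-y_1$, $t=y_2$, and

$$a_0=1+z-3t,\qquad a_1=3t-z,\qquad w_0=2-7z+t,\qquad \ell=1-z. \tag{9}$$

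The first three forms are the slacks of (8), and $\ell=y_1$. Here $s=1$, $\lambda=14/3$, $z^*=1/7$ and $z_0=7/20$, so (H) holds.

At every $q_j$ we have $\frac12<y_1<1$, and the walls then give $0<y_2<\frac12$. The sign constraints are therefore never tight, and Lemma 2 describes the whole run. By Lemma 1, $y_1\to6/7$. The point $(1,0)$ is feasible, and no feasible point has $y_1=0$. □

**Table 1.** The first iterations on (8).

| $j$ | LP solution | Cut added |
|---|---|---|
| 0 | $(13/20,\ 9/20)$ | $5y_1-2y_2\ge3$ |
| 1 | $(13/19,\ 4/19)$ | $11y_1-y_2\ge8$ |
| 2 | $(25/34,\ 3/34)$ | $11y_1+2y_2\ge9$ |
| 3 | $(25/33,\ 1/3)$ | $21y_1+y_2\ge17$ |

## 4 Alternative Implementations

### 4.1 Decomposition with the Regular Dual Simplex Method

Each iteration of Algorithm 1 in [6] solves the second-stage relaxation at the current first-stage point $x^k$. It then adds one parametric cut from the first fractional variable among $y_0,y_1,\dots$, where $y_0$ is the objective. After reoptimizing, it passes a Benders optimality cut to the master problem. The upper bound is updated only when the second-stage solutions are integral. The cuts in [6] round upward, so the cut from a variable $h$ there is our cut (2) from $-h$.

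We replace lexicographic pivoting by the following common rule.

(DS) The most negative basic variable leaves, and ties in the dual ratio test go to the pivot of largest absolute value. The first solve starts from the slack basis, and each later solve starts from the preceding basis.

Consider the one-scenario problem $\min\{x+f(x):x\in\{0,1\}\}$, where

$$\begin{aligned}
f(x)=\min\ &2y_3\\
&3\le8y_1+3y_2\le4\\
&14y_1+y_2\le4\\
&7y_1+y_3\ge1-x,\qquad y\in\mathbb Z^3_+.
\end{aligned}\tag{10}$$

The constraints force $y_1=0$ and $y_2=1$, so $f(x)=2(1-x)$. All assumptions of [6] hold, and the unique optimal decision is $x=1$, with value $1$.

**Theorem 2.** *Started at $x^1=0$ and run with (DS), Algorithm 1 of [6] never terminates on (10). In every iteration the master problem returns $x=0$, the lower bound is $0$, and the upper bound is $+\infty$.*

*Proof.* Put $z=y_1$ and $t=3y_1+y_2-1$, and use the forms (9). The first three slacks of (10) are $a_1$, $a_0$ and $w_1=3-11z-t$. Fix $x=0$. In every ratio test below, all candidates have reduced cost zero.

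*The first solve.* At the slack basis, $a_1=-3$ is the most negative variable. The candidate pivots are $8$ and $3$, so $y_1$ enters. The only negative variable is now

$$w_1=-\tfrac54-\tfrac74a_1+\tfrac{17}4y_2.$$

Thus $y_2$ enters, and we reach $q_2$ with $y_3$ nonbasic.

All later basic solutions listed below satisfy $1/7<z\le9/34$ and $a_1\ge2z-1$. At these points $y_1$, $y_2=(a_1+3-8z)/3$ and the last slack $7z-1$ are positive.

*From $q_{2n}$.* The objective is $0$ and $y_1$ is fractional, so $y_1$ is the source. Its upward-rounded cut is (2) for $\ell=1-y_1$, namely $v_n\ge0$. In the row of $v_n$, the pivots for $w_n$ and $a_n$ have absolute values $1-3/D_{2n}$ and $1-1/D_{2n}$. Hence $a_n$ enters, and we reach the feasible point $q_{2n+1}$.

*From $q_{2n+1}$.* The cut is $w_{n+1}\ge0$. The pivots for $w_n$ and $v_n$ have absolute values $1-2/D_{2n+1}$ and $1-1/D_{2n+1}$. Hence $v_n$ enters, and $w_n,w_{n+1}$ are nonbasic.

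By (5), $w_n+w_{n+1}=E(\bar z-z)$ for some $\bar z$, where $E=4+14\cdot2^n$. This form is negative at $q_{2n+1}$ and positive at $q_{2n+2}$, so $z_{2n+2}<\bar z<z_{2n+1}$.

At the current basic solution, (4) gives $a_n=2\ell$, and so $a_{n+1}=1-2\ell<0$. It also gives $w_m\ge0$ and $v_m\ge(1-2\ell)/2$ for all $m\le n$. Thus $a_{n+1}$ is the most negative variable. Its row is determined by

$$a_{n+1}=1-2\ell+2w_n-w_{n+1},\qquad \ell=1-\bar z+(w_n+w_{n+1})/E.$$

Only $w_n$ can increase $a_{n+1}$. It enters, and we reach $q_{2n+2}$.

*The master problem.* The only constraint containing $x$ always has a basic slack, so $x$ has coefficient zero in every parametric cut. Since $y_3$ stays nonbasic, the dual multipliers of all constraints and cuts are zero. Every optimality cut therefore bounds the recourse cost below by $0$, and the master returns $x=0$. As $y_1$ is always fractional, the upper bound is never updated. □

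Theorem 2 is consistent with the convergence theorem of [6], which assumes lexicographic pivoting. It shows that this assumption cannot be deleted.

### 4.2 Gomory Mixed Integer Cuts

Here the slacks of cuts are treated as continuous variables. We use the standard interpretation of a GMI cut as a split cut [2, Chapter 5]. Given a source row $h+\sum_j\bar a_ju_j=\beta$, there are integers $\kappa_j\in\{\lfloor\bar a_j\rfloor,\lceil\bar a_j\rceil\}$ such that the cut holds at every point of the current relaxation at which

$$\psi=h+\sum_{j:\ u_j\text{ is an integer variable}}\kappa_ju_j$$

takes an integer value.

**Theorem 3.** *Consider*

$$\min\{7y_1+5y_2:\ 25y_1+2y_2+37y_3=125,\quad y\in\mathbb Z^3_+\}.$$

*Suppose that GMI cuts are read from the rows of $y_1,y_2,y_3$ in optimal tableaus, with continuous cut slacks. No finite sequence of such cuts, added singly or in rounds, produces an integral LP optimum.*

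*Proof.* Multiplying the equation by $21$ gives $7y_1+5y_2\equiv35\pmod{37}$. The optimal value is therefore $35$, attained at $P=(0,7,3)$ and $P'=(5,0,0)$.

We show by induction that all inequalities are strict on the open segment $PP'$. This implies that the LP value stays below $35$, which proves the theorem. The claim holds initially.

Suppose it holds now. At an LP optimum we have $25y_1+2y_2\le\frac{25}7(7y_1+5y_2)<125$, so $y_3$ is basic. For a cut from this tableau, put $\delta=\psi(P')-\psi(P)$. Since $P'-P=(5,-7,-3)$, there are four cases.

- If $y_1$ and $y_2$ are both basic, then $\delta\in\{5,-7,-3\}$.
- If only $y_1$ is nonbasic, then $\delta\equiv\pm2\pmod5$.
- If only $y_2$ is nonbasic, then $\delta\equiv4$ or $5\pmod7$.
- If both are nonbasic, the source row has entries $25/37$ and $2/37$, so $\delta\in\{-3,2,-10,-5\}$.

In each case $|\delta|\ge2$. Hence $\psi$ is an integer at some point $q$ of the open segment. In the plane of the equation, the line $\psi=\psi(q)$ crosses the segment at $q$. Its points near $q$ belong to the relaxation and therefore satisfy the cut.

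The slack of the cut is nonnegative at $P$ and $P'$. If it vanished anywhere between them, it would vanish on the whole segment. Being nonnegative on both sides of $q$ along the crossing line, it would vanish on that line too, and hence on the plane. This is impossible, since the cut is violated at the LP optimum. □

## 5 Undecidability of Finite Convergence

Fix $\tau\in(0,1]$. We run many copies of the sequence of Section 3 side by side. The wall that a copy touches stores one bit, and the number of crossings it has made stores an unbounded integer. Additional rows make $R_\tau$ advance the copies according to a prescribed program.

### 5.1 Switching Programs

A *switching program* acts on $N$ switches with counts $n_1,\dots,n_N\in\mathbb Z_+$. The *pattern* $\pi\in\{0,1\}^N$ is the vector of counts modulo $2$. The program consists of a set $\Pi$ of pairs $(\pi,i)$ and a halting pattern $\pi^*$ that occurs in no pair.

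At a pattern $\pi\ne\pi^*$, the *candidates* are the switches $i$ with $(\pi,i)\in\Pi$. The candidate with the largest count is *advanced*, meaning that its count increases by one. A run is *proper* if this candidate exists and is unique at every step before $\pi^*$ is reached.

A two-counter machine has two nonnegative integer counters and finitely many commands of three kinds: increase a counter and jump; test a counter for zero, decrease it if it is positive, and jump according to the outcome; halt.

**Proposition 1** ([11, Chapter 14]). *There is a two-counter machine for which it is undecidable, given $\nu\in\mathbb Z_+$, whether it halts when started with counters $(\nu,0)$.*

**Lemma 3.** *There is a switching program, with initial count $2\nu$ for the first switch and fixed initial counts for the others, such that every run is proper and it is undecidable, given $\nu$, whether the run reaches $\pi^*$.*

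*Proof.* Take the machine of Proposition 1. Represent each counter by two *data switches* $X,Y$. At the start of each command, $n_X$ is even, $n_Y$ is odd, and the counter equals $(n_X-n_Y+1)/2$. The counter is zero exactly when $n_Y>n_X$.

Break the commands into elementary steps. To increase a counter, advance $X$ twice. To test it, make both $X$ and $Y$ candidates; their counts differ by parity.

- If $Y$ is advanced, the counter was zero. Advance $Y,X,X$ in turn, which restores its value.
- If $X$ is advanced, the counter was positive. Advance $X$ once more and $Y$ four times, which decreases it by one.

Each elementary step $r$ begins with a known parity vector $d_r$ of the four data switches. If $r'$ is a successor of $r$, then $d_{r'}$ differs from $d_r$ precisely in the switch just advanced. We may assume that there is a single halting step.

Add one *flag switch* for each step. Write a pattern as $(S,d)$, where $S$ is the set of odd flags. For every nonhalting step $r$ and each successor $r'$, prescribe the following candidates:

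- at $(\{r\},d_r)$, the one or two data switches named by $r$;
- at $(\{r\},d_{r'})$, the flag of $r'$;
- at $(\{r,r'\},d_{r'})$, the flag of $r$.

These prescriptions do not conflict, because $d_r\neq d_{r'}$ and the two successors of a test have different parity vectors. The three moves execute step $r$ and lead to $(\{r'\},d_{r'})$. Let $\pi^*$ be $(\{r\},d_r)$ for the halting step $r$.

Initially, the two $X$-switches have counts $2\nu$ and $0$. The two $Y$-switches and the flag of the first step have count $1$, and all other flags have count $0$. The run is proper, and it reaches $\pi^*$ exactly when the machine halts. □

### 5.2 The Integer Program

Fix the program of Lemma 3. For a prime $Q$, let $p$ be the largest integer with $3p<\tau Q$, and put $\theta=3p/Q$. Choose $Q$ so large that

$$0.99\,\tau<\theta<\tau,\qquad 4N/Q<\theta/2. \tag{11}$$

Choose a positive integer $K$ with $Kp\equiv-1\pmod Q$, and positive integers $c_1,\dots,c_N$ with sum $3p$. Both choices are possible, since $0<p<Q$ and $3p>N$.

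Finally, let $M$ be a large integer. We write $\alpha\approx\beta$ if $|\alpha-\beta|\le C/M$, where $C$ may depend on the choices above but not on $M$, $\nu$ or the iteration.

Apply Section 3 to the forms

$$\begin{gathered}
a_0=5pz-3t,\qquad a_1=3t-pz,\qquad \ell=1-(Q-3p)z,\\
w_0=2\ell-3pz+t+M(1-Qz).
\end{gathered}\tag{12}$$

Here $s=4pz$, $z^*=1/Q$ and $\lambda=MQ$. We have $F_0(z^*)=14\theta/3$, and every $F_j$ has slope less than $-3MQ$. Hence $0<z_0-z^*<2/(MQ)$, and on $[z^*,z_0]$

$$z\approx1/Q,\qquad \ell\approx\theta,\qquad \ell\le\theta,\qquad s\approx4\theta/3. \tag{13}$$

Thus (H) holds for large $M$.

Take one copy of this plane, called a *block*, for each switch, and mark its forms with a superscript $i$. Define

$$g_\pi=\sum_{i=1}^Na^i_{\pi_i},\qquad h_{\pi,i}=\ell^i+Kg_\pi,\qquad h^*=\sum_{i=1}^Nc_iz^i+Kg_{\pi^*}.$$

Let $n_i^0$ be the initial counts in Lemma 3. The integer program $\mathrm{IP}(\nu)$ is

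$$\begin{aligned}
\max\ &\textstyle\sum_{i=1}^N z^i\\
&a_0^i\ge0,\quad a_1^i\ge0,\quad w^i_{n_i^0}\ge0,&&i=1,\dots,N,\\
&h_{\pi,i}\ge0,&&(\pi,i)\in\Pi,\\
&h^*\ge0,\\
&z^i,t^i\in\mathbb Z_+,&&i=1,\dots,N.
\end{aligned}\tag{14}$$

The block constraints imply $0\le z^i\le z_0<1$ and $0\le t^i\le5pz^i/3<1$. The origin satisfies all constraints, so it is the only integer point.

The forms $h_{\pi,i}$ and $h^*$ are positive whenever the block constraints hold and all $z^i>0$. They do not affect the LP optimum, and serve only to supply source rows.

We say that block $i$ is *at stage* $j$ if its constraints include $B_j$ and, apart from the sign constraints, are contained in $L_j$. By Lemma 2, if the blocks are at stages $j_1,\dots,j_N$, the unique LP optimum is $(q_{j_1},\dots,q_{j_N})$. Its nonbasic variables are exactly the forms in the respective sets $B_{j_i}$.

### 5.3 The Selected Rows

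We first show that almost all rows within a block have values well separated from $\theta$. Put

$$\mathcal S=[0,\tfrac{11}{12}]\cup[\tfrac{17}{16},\tfrac{14}9].$$

**Lemma 4.** *For the data (12), each of $z$, $t$ and the forms in $L_j$ has value $\approx\rho\theta$ at $q_j$ for some $\rho\in\mathcal S$. The only exception is $a_n$ when $j=2n+1$.*

*Proof.* By (7) and (13),

$$(a_n,a_{n+1})\approx\frac pQ\,(0,4)\ \text{ at }q_{2n},\qquad (a_n,a_{n+1})\approx\frac pQ\,(3,1)\ \text{ at }q_{2n+1}. \tag{15}$$

Since $p/Q=\theta/3$, this settles the walls. The claim for $z$ follows from (11) and (13). For $t$, the walls give $pz/3\le t\le5pz/3$, so we may take $\rho\in[1/9,5/9]$. The forms in $B_j$ vanish.

It remains to consider $w_{n-d}$ and $v_{n-d}$ for $d\ge1$. Write $a_{n-d}\approx\alpha_d\theta$, with $\alpha_d$ read from (15). Equations (3) and (4) give

$$w_{n-d}\approx\rho_d\theta,\qquad v_{n-d}\approx(\rho_d+\alpha_d-1)\theta,$$

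where $\rho_0=0$ and $\rho_d=(\rho_{d-1}+2-\alpha_d)/2$. Each step of this recursion halves the previous error, so the approximation is uniform in $d$.

Two steps form an affine map with slope $1/4$. Hence the odd and even subsequences of $\rho_d$ are monotone, and their values are as follows.

| Point | $d$ | $\alpha_d$ | $\rho_d$ | Range of $\rho_d+\alpha_d-1$ |
|---|---|---|---|---|
| $q_{2n}$ | odd | $\frac43$ | $\frac13,\frac{11}{12},\frac{17}{16},\dots\uparrow\frac{10}9$ | $\{\frac23\}\cup[\frac54,\frac{13}9]$ |
| $q_{2n}$ | even | $0$ | $\frac76,\dots\uparrow\frac{14}9$ | $[\frac16,\frac59]$ |
| $q_{2n+1}$ | odd | $\frac13$ | $\frac56,\frac{31}{24},\dots\uparrow\frac{13}9$ | $[\frac16,\frac79]$ |
| $q_{2n+1}$ | even | $1$ | $\frac{11}{12},\frac{55}{48},\dots\uparrow\frac{11}9$ | same as $\rho_d$ |

All values in the last two columns lie in $\mathcal S$. □

The next lemma determines the behavior of $R_\tau$.

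**Lemma 5.** *For sufficiently large $M$, independent of $\nu$, the following hold.*

*(a) Suppose that every block $i$ is at an even stage $2n_i$, and that the counts $n_i$ have a pattern $\pi$ with a unique candidate $i'$ of largest count. Then $R_\tau$ selects $h_{\pi,i'}$, and its cut moves block $i'$ to stage $2n_{i'}+1$.*

*(b) Suppose that block $i$ is at stage $2n+1$ and all other blocks are at even stages. Then $R_\tau$ selects $a^i_n$, and its cut moves block $i$ to stage $2n+2$.*

*(c) Suppose that every block $i$ is at an even stage $2n_i$, and that the counts have pattern $\pi^*$. Then $R_\tau$ selects $h^*$, and its cut reduces the relaxation to the origin.*

*In each case the selected row is unique.*

*Proof.* Call a row *active* if its fractional part is $\approx\theta$. The distance of an active row from $\tau$ is $\approx\tau-\theta$, which is less than $\tau/100$. We identify the active rows and show that every other row is strictly farther from $\tau$.

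First consider a row of value $\beta\approx\rho\theta$ with $\rho\in\mathcal S$. This covers the rows of Lemma 4, and also the objective row, whose value is $\approx N/Q<\theta/8$. All these values are nonnegative. If $\beta<1$, then (11) gives $|\beta-\tau|>\tau/20$ for large $M$. If $\beta\ge1$, then

$$\{\beta\}=\beta-1\le\tfrac{14}9\tau-1+C/M\le\tfrac59\tau+C/M.$$

In either case the row loses to every active row.

Next consider $h_{\pi,i}$, or $h^*$ with $\pi=\pi^*$. Its first summand is $\approx\theta$, because $\ell^i\approx\theta$ and $\sum_ic_iz^i\approx3p/Q$. By (15), $g_\pi\approx Jp/Q$ for an integer $J$ with $0\le J\le4N$. Moreover, $J=0$ exactly when all blocks are at even stages $2n_i$ and the counts have pattern $\pi$.

Since $Kp\equiv-1\pmod Q$, and $\theta-J/Q\in(\theta/2,\theta]$ by (11), the fractional part of this row is

$$\approx\theta-J/Q.$$

If $J\ge1$, the row loses to every active row once $M$ is large. If $J=0$, the row is active, and $g_\pi$ is a sum of nonbasic variables. The term $Kg_\pi$ then affects neither the value nor the cut.

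We can now treat the three cases.

(a) The active rows are the $h_{\pi,i}$ for the candidates $i$. Their exact values are $\ell(z_{2n_i})$. By Lemma 1 these values increase strictly with $n_i$, and they are all less than $\theta<\tau$. The candidate of largest count is therefore selected, and Lemma 2(b) gives its cut.

(b) Every $g_\pi$ has $J\ge1$, so the only active row is $a_n^i$. Lemma 2(b) and (c) give its cut.

(c) The only active row is $h^*$. Its cut is that of the row

$$\sum_ic_iz^i+\sum_i\frac{c_i}{D_{2n_i}}\bigl(3w^i_{n_i}+a^i_{n_i}\bigr)=\sum_ic_iz_{2n_i}.$$

The right-hand side is $\approx\theta$, so it lies in $(0,1)$. The entries of the nonbasic variables also lie in $(0,1)$, because $D_{2n_i}>3MQ>3c_i$. By (2), the cut is $\sum_ic_iz^i\le0$. It forces $z^i=0$, and hence $t^i=0$, in every block. □

**Theorem 4.** *Fix $\tau\in(0,1]$, and run the fractional algorithm with one cut per iteration, selected by $R_\tau$. There is a computable family of integer programs $\mathrm{IP}(\nu)$, $\nu\in\mathbb Z_+$, with the following properties.*

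*(a) The programs have the same variables and objective and differ in a single inequality. Each relaxation lies in the unit cube and contains exactly one integer point, of objective value $0$.*

*(b) Whenever a cut is generated, the optimal solution, the optimal basis and the selected row are unique.*

*(c) It is undecidable, given $\nu$, whether the algorithm terminates on $\mathrm{IP}(\nu)$.*

*(d) In every infinite run, the LP values stay above a positive constant.*

*These statements hold whether cuts with basic slacks are retained or deleted after reoptimization.*

*Proof.* Use (14), with $M$ fixed as in Lemma 5. Only the inequality $w^1_{2\nu}\ge0$ depends on $\nu$, and the rest of (a) was verified in Section 5.2.

Initially, block $i$ is at stage $2n_i^0$. Suppose the stages are twice the current counts of the switching program. If the pattern is not $\pi^*$, properness and Lemma 5(a) and (b) show that the next two cuts carry out exactly one step of that program. If the pattern is $\pi^*$, Lemma 5(c) shows that the algorithm stops after one more cut.

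Before that last cut, every $z^i$ lies in $(1/Q,1)$. The solution is thus fractional and its value exceeds $N/Q$, which proves (d). The algorithm terminates exactly when the switching program halts, so (c) follows from Lemma 3. Lemmas 2 and 5 give (b).

Finally, deleting a cut with a basic slack leaves every block at the same stage, and removes only a row that is never selected. □

**Corollary 1.** *Fix $\tau\in(0,1]$ and consider the algorithm of Theorem 4 on programs satisfying (A1) and (A2). Even in a suitable fixed dimension, no computable function of the input bounds the number of cuts in terminating runs. It is also undecidable whether the LP values reach or converge to the integer optimum.*

*Proof.* A run of the switching program that halts after $m$ steps corresponds to $2m+1$ cuts. A computable bound on the number of cuts would therefore decide halting by simulation, contradicting Lemma 3. By Theorem 4(d), the LP values for $\mathrm{IP}(\nu)$ reach or converge to the optimum exactly when the algorithm terminates. □

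**Remark 1.** Since the LP optima are unique, the lexicographic dual simplex method produces the same runs. Thus Theorem 4 keeps (L1) and drops (L2), while Theorem 2 keeps the first-fractional-row rule and drops lexicographic pivoting.

**Remark 2.** The inequalities $h_{\pi,i}\ge0$ and $h^*\ge0$ are redundant, and Theorem 4 concerns the algorithm without preprocessing. The objective row and the rows of cut slacks are never selected, so the theorem also holds if either kind is declared ineligible.

## 6 Conclusions

Each of Gomory's two rules does real work in the finiteness proof. Replacing lexicographic pivoting by a standard dual simplex rule can make decomposition with parametric Gomory cuts propose a suboptimal first-stage decision forever. Replacing the first fractional row by the largest-fractional-part or most-fractional row allows the algorithm to simulate a counter machine inside a bounded polytope. For those two rules there can be no algorithmic test for termination and no computable bound on the length of terminating runs.

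We have not shown that a single instance defeats every row selection rule for fractional cuts, and we have not treated full rounds of fractional cuts. It also remains open whether termination is undecidable for the first-fractional-row rule with regular pivoting, or for GMI cuts.
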